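# Multi-Scale Distributional Nearest Neighbors in High Dimensions: Polynomial Sample Size and Exact Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor regression is generally held to need a sample size $n$ exponential in the dimension $d$. Demirkaya et al. (2024) reduced its bias in fixed dimension by combining bagged 1-nearest neighbor (DNN) estimators at two subsampling scales, and left the case of diverging dimension open. We show that combinations of this kind can remove the exponential requirement. Our estimator combines the scales $1,\dots,L+1$ with explicit coefficients that do not depend on the data. Its risk is $O(L^{-c})+o(1)$ when $d\to\infty$ and $n\gg d^L$. This holds for Gaussian designs with unknown covariance and regression functions in Barron's class. It also holds for weakly dependent designs with unknown, nonsmooth densities and sums of low-order Lipschitz interactions. Fixed nearest neighbor weights are therefore consistent whenever $d=n^{o(1)}$. No linear smoother can improve this range, while nonnegative weights do no better than the sample mean when $\log n=o(d)$. We also find the exact risk when $n$ lies between $d^L$ and $d^{L+1}$. In Gaussian linear models, the best distance-based weights have the error of exactly $L$ steps of the conjugate gradient method. On the sphere, $L+1$ scales are asymptotically minimax among all estimators, including the constant.

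## 1 Introduction

The weighted nearest neighbors (WNN) estimator is one of the simplest tools of nonparametric regression. It sorts the sample by distance to the query and combines the responses with weights fixed in advance. Its theory in fixed dimension is well developed (Biau and Devroye, 2015). Its best known weakness is that in high dimensions the nearest observation is hardly closer than a typical one (Beyer et al., 1999), unless the sample is exponentially large.

Negative weights are known to reduce bias in fixed dimension (Samworth, 2012). Demirkaya et al. (2024) obtained such weights by combining two bagged 1-nearest neighbor estimators (Steele, 2009; Biau et al., 2010), which they call distributional nearest neighbors (DNN). Their two-scale estimator cancels the bias term $s^{-2/d}$ in the subsampling scale $s$. Okuno and Shimodaira (2020) and Cattaneo et al. (2023) used similar extrapolations for $k$-nearest neighbors and Mondrian forests, and Juergens (2025) extended the jackknife theory. In all of these results $d$ is fixed, and Demirkaya et al. ask whether the idea extends to diverging dimension. In that regime, Zavatone-Veth and Pehlevan (2024) and Biroli and Mézard (2024) studied positive kernels with $n$ exponential in $d$. Kernel ridge regression needs only polynomially many observations on the sphere (Ghorbani et al., 2021). This gap has been attributed to the fact that it solves a linear system, whereas local averages smooth the responses directly.

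We show that direct smoothing suffices once the weights may be negative. We construct a WNN estimator whose weights are a polynomial of degree $L$ in the rank. The same weights work for two large families of unknown designs and regression functions. For every $\varepsilon>0$ and all large $d$, they reach risk $\varepsilon$ from $d^{\mathrm{poly}(1/\varepsilon)}$ observations. No variable selection, metric learning or model fitting is involved. The range of dimensions in which nearest neighbors can be consistent thus grows from $d=O(\log n)$ to $d=n^{o(1)}$, which is the limit for all linear smoothers.

We then determine what each further power of $d$ in the sample size buys. In a Gaussian linear model it buys exactly one step of the conjugate gradient method. One more subsampling scale realizes that step, and no weights computed from the distances can do better. On the sphere it buys one more polynomial degree, which is optimal among all estimators.

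The analysis rests on a new bias expansion. In high dimensions the mean of the DNN estimator follows an analytic curve $\Psi$, and the target is the limit of $\Psi$ at infinity. A polynomial sample sees only a vanishing neighborhood of the origin, but $L+1$ bounded scales identify the Taylor coefficients there up to order $L$. Analytic continuation then reaches the target. We use the saddlepoint method (Daniels, 1954; Temme, 1982; Barndorff-Nielsen, 1986). Continuing a Taylor series through a zero-free region of a partition function is the idea of the interpolation method of Barvinok (2016). To our knowledge, neither the expansion nor its consequences for nearest neighbor regression have appeared before.

Section 2 gives the setting. Section 3 constructs the estimator and bounds its risk. Section 4 contains the lower bounds and the exact risks, Section 5 treats variance estimation, and Section 6 discusses limitations. All proofs are in the appendices.

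## 2 Model setting

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, from
$$Y=\mu(X)+\epsilon,\qquad X\in\mathbb R^d,\qquad \mathbb E(\epsilon\mid X)=0 .$$
The risk of an estimator is $\mathcal R(\hat\mu)=\mathbb E\{\hat\mu(X_0)-\mu(X_0)\}^2$, where $X_0$ is an independent copy of $X$. For a query $x$, put $S=\|X-x\|^2/2$ and $S_i=\|X_i-x\|^2/2$. Let $Y_{(i)}$ be the response of the $i$th nearest neighbor.

An estimator $\sum_iW_iY_i$ is a *linear smoother* if $W=(W_i)$ is a function of $x,X_1,\dots,X_n$. It is a *distance smoother* if $W$ is a function of $S_1,\dots,S_n$ only. Distance smoothers include all WNN estimators and all Nadaraya–Watson estimators with radial kernels.

### 2.1 Distributional nearest neighbors

The DNN estimator averages the 1-nearest neighbor prediction over all subsamples of size $s$. It equals
$$D_n(s)(x)=\binom ns^{-1}\sum_{i=1}^n\binom{n-i}{s-1}Y_{(i)}$$
(Steele, 2009). In all our models $S$ has a continuous survival function $\bar F$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The score $Z=\Phi^{-1}(\bar F(S))$ is standard normal, and it is large when $X$ is close to $x$. Put $m(z)=\mathbb E\{\mu(X)\mid Z=z\}$. For a fixed query,
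$$\mathbb E D_n(s)(x)=\int m(z)\,s\Phi(z)^{s-1}\varphi(z)\,dz,\qquad \operatorname{Var}D_n(s)(x)\le \frac{s^2}{n}\mathbb EY^2. \tag{1}$$
The second statement is the variance bound of Hoeffding (1948) for a U-statistic, whose kernel here has second moment at most $s\mathbb EY^2$.

## 3 Multi-scale distributional nearest neighbors

### 3.1 Multi-scale DNN

Fix the query and define
$$\mathcal Z(t)=\mathbb Ee^{-tS}=e^{d\kappa(t)},\qquad \mathcal N(t)=\mathbb E\mu(X)e^{-tS},\qquad \psi(t)=\mathcal N(t)/\mathcal Z(t).$$
Thus $\psi(t)$ is a Gaussian kernel average of $\mu$. It moves from $\mathbb E\mu(X)$ at $t=0$ to $\mu(x)$ at $t=\infty$. We reparametrize it by
$$w(t)=\operatorname{sign}(t)\sqrt{2\{t\kappa'(t)-\kappa(t)\}} .$$
Let $\tau$ be the inverse of $w$, and write $\Psi(w)=\psi(\tau(w))=\sum_k\Psi_kw^k$. Informally, $\Psi(w)$ is the mean response of the nearest among $e^{dw^2/2}$ observations.

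Let $G_{ks}=\int z^ks\Phi(z)^{s-1}\varphi(z)\,dz$ be the $k$th moment of the maximum of $s$ independent standard normal variables. Given $a=(a_0,\dots,a_L)$, we define the multi-scale DNN estimator by
$$\hat\mu_a(x)=\sum_{s=1}^{L+1}\alpha_sD_n(s)(x),\qquad\text{where}\quad \sum_{s=1}^{L+1}G_{ks}\alpha_s=d^{k/2}a_k\quad(0\le k\le L). \tag{2}$$
The system has a unique solution by Lemma 4. Theorem 1 below shows that $\hat\mu_a(x)$ estimates $\sum_{k\le L}a_k\Psi_k$.

It remains to choose $a$ so that this sum approximates $\Psi(\infty)$. For a small constant $b>0$, put
$$\Lambda(\zeta)=\sqrt{1-b\log(1-\zeta)}-1,\qquad a_k=\sum_{j=0}^L e^{-j/\sqrt L}\,[\zeta^j]\Lambda(\zeta)^k, \tag{3}$$
where $[\zeta^j]$ extracts a Taylor coefficient. We write $\hat\mu_L$ for the estimator (2) with this choice. It is a WNN estimator whose weights sum to one and depend only on $n,d,L,b$.

### 3.2 Accuracy of multi-scale DNN

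Fix $K\ge3$. Positive constants $c,C$ depend only on $K$ and may change from line to line. Constants $c_L,C_L$ may also depend on $L$. We take $L\ge1$ and $n>L$, and assume that $d$ exceeds a constant depending only on $K$.

**Condition 1.** The errors satisfy $\mathbb E(\epsilon^2\mid X)\ge1/K$ and $\mathbb E\epsilon^4\le K$.

**Condition 2.** $X\sim N(0,\Sigma)$ with $\|\Sigma\|_{\rm op}\le1$ and $\operatorname{tr}\Sigma\ge d/K$. For some complex measure $\Gamma$ on $\mathbb R^d\setminus\{0\}$, possibly of infinite mass near the origin,
$$\mu(x)=\mu_0+\beta^Tx+\int(e^{\mathrm i\omega^Tx}-1)\,\Gamma(d\omega),\qquad |\mu_0|+\|\beta\|+\int\|\omega\|\,|\Gamma|(d\omega)\le K .$$

**Condition 3.** $X$ has a density on $[0,1]^d$ proportional to
$$\prod_{j}f_j(x_j)\prod_{\{j,k\}\in E}\{1+u_{jk}(x_j,x_k)\}.$$
Here the $f_j$ are densities with values in $[1/K,K]$, the graph $E$ has maximal degree at most $K$, and $|u_{jk}|\le1/(20K^2)$. Moreover $\mu(x)=\sum_{|J|\le K}\mu_J(x_J)$ with $\sum_J\{\|\mu_J\|_\infty+\operatorname{Lip}(\mu_J)\}\le K$.

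Conditions 2 and 3 are alternatives. The functions in Condition 2 form the class of Barron (1993). It contains linear and logistic models, smooth multi-index models and smooth two-layer networks of bounded norm. The covariance may be singular, and centering is immaterial because the estimator is translation invariant. Condition 3 assumes no smoothness of the density. It covers the classical difficult case of a few relevant features among many irrelevant ones.

Under Condition 2 we call a query *typical* if $x=\Sigma^{1/2}g$ with $\|g\|^2\le2d$. Under Condition 3 every $x\in[0,1]^d$ is typical. In both cases $X_0$ is typical with probability at least $1-e^{-cd}$.

**Theorem 1.** *Assume Condition 2 or 3. There is a function $A=A(x)\ge1$ with $\mathbb EA(X_0)^4\le C$, and with $A\le C$ under Condition 3, for which the following holds. For every typical $x$ there are numbers $M_0,M_1,\dots$ with $|M_k-\Psi_k|\le AC^{k+1}d^{-1/2}$ such that, for all $L$ and $1\le s\le L+1$,*
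$$\Big|\mathbb ED_n(s)(x)-\sum_{k=0}^LM_kG_{ks}d^{-k/2}\Big|\le A\Big(\frac{CL}{d}\Big)^{(L+1)/2}.$$

As in fixed dimension, the scale enters only through known factors. These factors are now $G_{ks}d^{-k/2}$ in place of powers of $s^{-2/d}$, and the difference matters. For fixed scales, the two-scale coefficients of Demirkaya et al. (2024) have order $d$. By Theorem 1 the resulting mean contains a term of order $\sqrt d\,\Psi_1$, which diverges.

We now state the main result.

**Theorem 2.** *There is $b=b(K)>0$ such that, under Condition 1 and either Condition 2 or Condition 3,*
$$\mathcal R(\hat\mu_L)\le CL^{-c}+\frac{(CL)^{L+1}}{d}+\frac{(Cd)^L}{n}. \tag{4}$$
*Under Condition 3, the same bound holds for $\mathbb E\{\hat\mu_L(x)-\mu(x)\}^2$ at every $x\in[0,1]^d$.*

**Corollary 1.** *In Theorem 2 let $n\ge d^3$ and $L=\lfloor\min\{\log n/(3\log d),\sqrt{\log d}\}\rfloor$. Then*
$$\mathcal R(\hat\mu_L)\le C\Big(\frac{\log d}{\log n}+\frac1{\log d}\Big)^{c}.$$
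*Hence a single sequence of WNN weights is uniformly consistent over both models whenever $d\to\infty$ and $\log d=o(\log n)$.*

The corollary follows because the last two terms of (4) are $O(d^{-1/2})$ for this $L$.

## 4 Optimality of multi-scale DNN

### 4.1 Lower bounds

Negative weights are necessary in Corollary 1, and its range of dimensions cannot be enlarged.

**Theorem 3.** *Assume Condition 1.*

*(a) Under Condition 2 or 3, every distance smoother with nonnegative weights summing to one satisfies*
$$\mathcal R(\hat\mu)^{1/2}\ge\{\operatorname{Var}\mu(X)\}^{1/2}-C\sqrt{\log(2n)/d}.$$

*(b) Let $X\sim N(0,I_d)$. For every linear smoother and every even $k\ge2$, the supremum of the risk over the functions in Condition 2 is at least*
$$e^{-1}k^{-3/2}\big\{1-\sqrt{n(2k/d)^k}\big\}.$$

Part (a) applies to each regression function individually. In part (b), suppose that $d\to\infty$ and $n\le d^\gamma$, and take the smallest even $k>\gamma$. The worst-case risk then stays above a constant multiple of $(\gamma+2)^{-3/2}$. Consequently, as $d\to\infty$, uniformly consistent WNN estimators exist under Condition 2 **if and only if** $\log d=o(\log n)$. Part (b) uses the dimension argument of Barron (1993); see also Kamath et al. (2020).

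### 4.2 Exact risk in Gaussian linear models

For a finite measure $\nu$ on $[0,1]$, define
$$R_L(\nu)=\min\Big\{\int\lambda P(\lambda)^2\,\nu(d\lambda):\ \deg P\le L,\ P(0)=1\Big\}.$$
Let $\lambda_j$ be the eigenvalues of $\Sigma$, let $\beta_j$ be the coordinates of $\beta$ in an eigenbasis, and put $\nu_d=\sum_j\beta_j^2\delta_{\lambda_j}$. Then $R_L(\nu_d)$ is the excess risk after $L$ steps of the conjugate gradient method (Hestenes and Stiefel, 1952), started at zero, on the population normal equations.

**Theorem 4.** *Assume Conditions 1 and 2 with $\mu(x)=\beta^Tx$ and $\|\beta\|\le1$. Suppose that $d\to\infty$, $\max_j|\beta_j|\to0$, $\nu_d\to\nu$ weakly, and $\log n/\log d\to\gamma\in(L,L+1)$. Then*
$$\inf_{\hat\mu}\mathcal R(\hat\mu)\longrightarrow R_L(\nu),$$
*where the infimum is over all distance smoothers, including those designed with knowledge of $\Sigma$ and $\beta$. The limit is attained by an estimator (2). Its vector $a$ depends only on the minimizing polynomial and on $d^{-1}\operatorname{tr}\Sigma^l$ for $2\le l\le L+1$.*

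For example, if $\nu$ consists of $q$ atoms in $(0,1]$, the critical sample size for consistency is $d^q$. The largest value of $R_L(\nu)$ over probability measures is $(2L+1)^{-2}$, the classical Chebyshev bound for Krylov methods (see Nemirovsky, 1992). The worst limiting risk in Theorem 4 is therefore exactly $(2\lfloor\gamma\rfloor+1)^{-2}$.

### 4.3 Exact minimax risk on the sphere

Let $X$ be uniform on the sphere of radius $\sqrt d$. Let $\Pi_{>L}$ be the projection in $L^2$ onto the orthogonal complement of the polynomials of degree at most $L$.

**Theorem 5.** *Fix $L$. For all large $d$ there are coefficients $\alpha_s$, depending only on $d$ and $L$, such that $\tilde\mu_L=\sum_{s\le L+1}\alpha_sD_n(s)$ has the following properties.*

*(a) It is unbiased at every point of the sphere when $\mu$ is a polynomial of degree at most $L$. For every $\mu\in L^2$,*
$$\big|\mathcal R(\tilde\mu_L)-\|\Pi_{>L}\mu\|_2^2\big|\le C_L\Big(\frac{\|\Pi_{>L}\mu\|_2^2}{\sqrt d}+\frac{d^L}{n}\mathbb EY^2\Big).$$

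*(b) Let $\epsilon\sim N(0,1)$ be independent of $X$, and suppose that $d\to\infty$, $d^L/n\to0$ and $n/d^{L+1}\to0$. Over the Sobolev ball $\{(\mathbb E\mu(X))^2+\mathbb E\|\nabla\mu(X)\|^2\le1\}$, the maximal risk of $\tilde\mu_L$ and the minimax risk over all estimators both tend to $1/(L+1)$.*

Here $\nabla$ is the spherical gradient. The limit in (a) is the one found for kernel ridge regression by Ghorbani et al. (2021); see Lu et al. (2023) for minimax rates in this regime. The new point is that bounded subsamples of the 1-nearest neighbor rule achieve it. This case is much easier than Theorem 2, because the design is known and the projection kernels are radial.

## 5 Variance estimate for multi-scale DNN

Since the scales are bounded, the classical jackknife argument (Arvesen, 1969) applies with no restriction on the dimension. Let $\hat\mu^{(i)}$ be the estimator computed without observation $i$, and put $\hat\sigma_J^2=\frac{n-1}n\sum_i\{\hat\mu^{(i)}(x)-\hat\mu(x)\}^2$.

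**Theorem 6.** *Fix $L$, and let $\hat\mu=\sum_{s\le L+1}\alpha_sD_n(s)$ with $\alpha\ne0$. Allow $d$, $x$, $\alpha$ and the distribution to vary with $n$. Assume that Condition 1 holds, that $\mathbb EY^4$ is bounded and that $S$ has no atoms. Then, as $n\to\infty$,*
$$\{\hat\mu(x)-\mathbb E\hat\mu(x)\}/\hat\sigma_J\ \to\ N(0,1)\quad\text{in distribution}.$$

For polynomial $\mu$ of degree at most $L$ on the sphere, Theorems 5 and 6 give asymptotically exact confidence intervals for $\mu(x)$. In the other models the interval covers the mean of the estimator.

## 6 Discussion

Combining subsampling scales improves a rate of convergence in fixed dimension. In diverging dimension it changes the required sample size from exponential to polynomial. The exponential cost of nearest neighbors in our models is thus caused by the nonnegativity of the weights.

Several limitations remain. We have not optimized the exponent $c$ in Theorem 2, and Theorem 4 excludes integer $\gamma$. The coefficients have size $d^{L/2}$, so the guarantees need not survive small arbitrary perturbations of the design. Methods that learn features from the responses escape Theorem 3(b) and can use far fewer observations. Finally, the proof of Theorem 2 uses the model only through Lemma 1, which expresses the absence of a phase transition in $\mathcal Z$. It would be useful to know which other dependent designs have this property.

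## References

Arvesen, J. N. (1969). Jackknifing U-statistics. *Ann. Math. Statist.* 40, 2076–2100.

Barndorff-Nielsen, O. E. (1986). Inference on full or partial parameters based on the standardized signed log likelihood ratio. *Biometrika* 73, 307–322.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 930–945.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Beyer, K., J. Goldstein, R. Ramakrishnan, and U. Shaft (1999). When is "nearest neighbor" meaningful? *ICDT*, 217–235.

Biau, G., F. Cérou, and A. Guyader (2010). On the rate of convergence of the bagged nearest neighbor estimate. *J. Mach. Learn. Res.* 11, 687–712.

Biau, G. and L. Devroye (2015). *Lectures on the Nearest Neighbor Method*. Springer.

Biroli, G. and M. Mézard (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

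Cattaneo, M. D., J. M. Klusowski, and W. G. Underwood (2023). Inference with Mondrian random forests. arXiv:2310.09702.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* 25, 631–650.

Demirkaya, E., Y. Fan, L. Gao, J. Lv, P. Vossler, and J. Wang (2024). Optimal nonparametric inference with two-scale distributional nearest neighbors. *J. Amer. Statist. Assoc.* 119, 297–307. arXiv:1808.08469.

Ghorbani, B., S. Mei, T. Misiakiewicz, and A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 1029–1054.

Hestenes, M. R. and E. Stiefel (1952). Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49, 409–436.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Juergens, J. R. (2025). Jackknife variance estimation for Hájek-dominated generalized U-statistics. arXiv:2509.12356.

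Kamath, P., O. Montasser, and N. Srebro (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*.

Kotecký, R. and D. Preiss (1986). Cluster expansion for abstract polymer models. *Comm. Math. Phys.* 103, 491–498.

Lu, W., H. Zhang, Y. Li, M. Xu, and Q. Lin (2023). Optimal rate of kernel regression in large dimensions. arXiv:2309.04268.

Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. *J. Complexity* 8, 153–175.

Okuno, A. and H. Shimodaira (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *NeurIPS*.

Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.* 40, 2733–2763.

Steele, B. M. (2009). Exact bootstrap k-nearest neighbor learners. *Machine Learning* 74, 235–255.

Temme, N. M. (1982). The uniform asymptotic expansion of a class of integrals related to cumulative distribution functions. *SIAM J. Math. Anal.* 13, 239–253.

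Zavatone-Veth, J. A. and C. Pehlevan (2024). Nadaraya–Watson kernel smoothing as a random energy model. arXiv:2408.03769.

## A Proofs of main results

The proofs use Lemmas 1–4, which are stated and proved in Appendix B. The function $A$ is the one in Lemma 1.

### A.1 Proof of Theorem 1

Let $M(w)=\sum_kM_kw^k$ and $\rho$ be as in Lemma 3. Cauchy's estimates give the bound on $M_k-\Psi_k$, and also $|M_k|\le CA(2\rho)^{-k}$. Treating $|z|\le\rho\sqrt d$ and $|z|>\rho\sqrt d$ separately, we obtain
$$\Big|m(z)-\sum_{k\le L}M_k\frac{z^k}{d^{k/2}}\Big|\le CA\Big(\frac{|z|}{\rho\sqrt d}\Big)^{L+1}+CAe^{-cd}+|m(z)|\,1\{|z|>\rho\sqrt d\}.$$
Integrate against $s\Phi^{s-1}\varphi\le(L+1)\varphi$ and use (1). We have $\mathbb E|Z|^{L+1}\le(L+1)^{(L+1)/2}$. Since $\mathbb Em(Z)^2\le C$, the last term has $\varphi$-integral at most $Ce^{-cd}$. Finally, the inequality $e^{-y}\le(k/y)^k$ for $y,k>0$ gives
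$$e^{-cd}\le(CL/d)^{(L+1)/2}. \tag{A.1}$$
These bounds prove the theorem. ∎

### A.2 Proof of Theorem 2

*Step 1: estimating the Taylor coefficients.* For any $a$, Lemma 4 gives $\sum_s|\alpha_s|\le C^Ld^{L/2}\|a\|_\infty$. Together with (1), (2) and Theorem 1, this yields for typical $x$
$$\mathbb E\Big\{\hat\mu_a(x)-\sum_{k\le L}a_k\Psi_k\Big\}^2\le\|a\|_\infty^2\Big\{A^2\frac{(CL)^{L+1}}d+\frac{(Cd)^L}n\Big\}. \tag{A.2}$$
For every $x$ we have $\mathbb E\hat\mu_a(x)^2\le\|a\|_\infty^2(Cd)^L$. Since $\mathbb E\mu(X)^4\le C$, atypical queries contribute at most $(1+\|a\|_\infty^2)(Cd)^Le^{-cd}$ to the risk. By the square of (A.1), with $c$ halved, this is at most $(1+\|a\|_\infty^2)(CL)^{L+1}/d$.

For the choice (3) with $b\le1$, we have $|\Lambda|\le1$ on $|\zeta|=1/2$. Hence $|[\zeta^j]\Lambda^k|\le2^j$ and $\|a\|_\infty\le2^{L+1}$. It remains to prove that, for typical $x$,
$$\Big|\sum_{k\le L}a_k\Psi_k-\mu(x)\Big|\le CAL^{-c}. \tag{A.3}$$

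*Step 2: continuation.* For $|\zeta|<1$, put
$$\ell=-\log(1-\zeta),\qquad \ell_0=\max(\operatorname{Re}\ell,0),\qquad w_0=\sqrt{1+b\ell_0}-1.$$
Since $\operatorname{Re}\ell>-\log2$ and $|\operatorname{Im}\ell|<\pi/2$, we have $|\ell-\ell_0|<2$. Therefore
$$|\Lambda(\zeta)-w_0|=\frac{b|\ell-\ell_0|}{|\sqrt{1+b\ell}+1+w_0|}\le\frac{2b}{1+w_0},\qquad w_0^2\le b\ell_0\le b\log\frac1{1-|\zeta|}.$$
By Lemma 2, for small enough $b$ the function $F=\Psi\circ\Lambda$ is holomorphic in the unit disc and satisfies $|F(\zeta)|\le CA/(1-|\zeta|)$. Its Taylor coefficients thus satisfy $|F_j|\le CA(j+1)$.

Put $r=e^{-1/\sqrt L}$. Because $\Lambda(0)=0$, definition (3) gives
$$\sum_{k\le L}a_k\Psi_k=\sum_{j\le L}F_jr^j.$$
This differs from $F(r)$ by at most $CA\sum_{j>L}(j+1)r^j\le CA/L$. Also $1-r\le L^{-1/2}$, so $\Lambda(r)^2\ge(b/4)\log L-1/2$. Lemma 2 now gives $|F(r)-\mu(x)|\le CAL^{-c}$, which proves (A.3). ∎

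### A.3 Proof of Theorem 3

(a) We may assume $\log(2n)\le c_0d$ for a small constant $c_0$, since otherwise the claim is trivial for large $C$. Put $\bar\mu=\mathbb E\mu(X)=\Psi(0)$, and let $Z_i$ be the score of $X_i$. Given the query and the distances, the mean of $\hat\mu$ is $\sum_iW_im(Z_i)$. It lies within $\Delta=\max_i|m(Z_i)-\bar\mu|$ of $\bar\mu$.

For typical $x$ and $|z|\le\rho\sqrt d$, Lemma 3 gives $|m(z)-\bar\mu|\le CA(1+|z|)/\sqrt d$. For larger scores and for atypical queries, bound the maximum of the squares by their sum and use $\mathbb E\mu(X)^4\le C$. Since $\mathbb E\max_iZ_i^2\le C\log(2n)$,
$$\mathbb E\Delta^2\le C\log(2n)/d+Cne^{-cd}\le C\log(2n)/d .$$
Jensen's inequality and the triangle inequality give (a).

(b) Let $\theta$ be uniform on the unit sphere and put $\mu_\theta(x)=k^{-1/2}\cos(\sqrt k\,\theta^Tx)$. This function satisfies Condition 2. Its Hermite component of degree $k$ is $\pm\varkappa h_\theta$, where
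$$h_\theta(x)=\mathrm{He}_k(\theta^Tx)/\sqrt{k!},\qquad \varkappa^2=k^{k-1}e^{-k}/k!\ge e^{-1}k^{-3/2}.$$
Condition on $X_1,\dots,X_n$. Whenever $\hat\mu$ is square integrable, its component of degree $k$ lies in a space of dimension at most $n$ that does not depend on $\theta$. Let $\Pi$ project onto that space. The loss is at least $\varkappa^2(1-\|\Pi h_\theta\|_2^2)$.

Put $T=\mathbb E_\theta\,h_\theta\otimes h_\theta$. Since $\langle h_\theta,h_{\theta'}\rangle=(\theta^T\theta')^k$, we have $\|T\|_{\rm HS}^2=\mathbb E\theta_1^{2k}\le(2k/d)^k$. Hence
$$\mathbb E_\theta\|\Pi h_\theta\|_2^2=\operatorname{tr}(\Pi T)\le\sqrt{n(2k/d)^k},$$
which proves (b). ∎

### A.4 Proof of Theorem 4

Work in the eigenbasis and write the random query as $x_j=\sqrt{\lambda_j}g_j$, with $g$ standard normal. By (B.1) below, the law of $S$ depends on $x$ only through $(g_j^2)$. Moreover $\mathbb EX^{(j)}e^{-tS}=x_j\frac{\lambda_jt}{1+\lambda_jt}\mathcal Z(t)$, where $X^{(j)}$ is the $j$th coordinate of $X$.

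*Upper bound.* Near zero, $\psi(t)=\sum_{l\ge1}(-1)^{l-1}t^l\beta^T\Sigma^lx$. Hence
$$\sum_{k\le L}a_k\Psi_k=\sum_{l=1}^L(-1)^{l-1}\beta^T\Sigma^lx\sum_{k=l}^La_k[w^k]\tau(w)^l. \tag{A.4}$$
The matrix $([w^k]\tau^l)_{k,l\le L}$ is triangular with diagonal entries $\kappa''(0)^{-l/2}$. Its entries are polynomials in $\kappa''(0)^{-1/2}$ and in
$$\kappa^{(l)}(0)=\frac{(l-1)!}{2d}\sum_j(-\lambda_j)^l(1+lg_j^2),\qquad 2\le l\le L+1 .$$
On typical queries these quantities are bounded, and $\kappa''(0)\ge c$.

Let $P$ attain $R_L(\nu)$. Set $a_0=1$. Choose $a_1,\dots,a_L$ so that (A.4) equals $\beta^T\{I-P(\Sigma)\}x$ when every $g_j^2$ in the triangular matrix is replaced by one. This vector is bounded as $d\to\infty$. The replacement changes each $\kappa^{(l)}(0)$ by $O(d^{-1/2})$ in $L^4$. By the Cauchy–Schwarz inequality, it changes (A.4) by $O(d^{-1/2})$ in $L^2$ on typical queries. Step 1 of Section A.2 and $d^L/n\to0$ now give
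$$\mathcal R(\hat\mu_a)=\beta^T\Sigma P(\Sigma)^2\beta+o(1)\to R_L(\nu).$$

*Lower bound.* Let $x$ be typical, let $p$ be the density of $S$, and let $v=v(t)=-d\kappa'(t)$ with $|t|\le\rho$. Fourier inversion gives $\mathbb E(X^{(j)}\mid S=v)=x_jQ(\lambda_j,v)$, where
$$Q(\lambda,v)=\frac1{2\pi p(v)}\int_{\mathbb R}\frac{\lambda u}{1+\lambda u}\,\mathcal Z(u)e^{uv}\,d\theta,\qquad u=t+\mathrm i\theta .$$
For $\lambda\in[0,1]$, the fraction differs from $\sum_{l=1}^L(-1)^{l-1}(\lambda u)^l$ by at most $2|u|^{L+1}$. By (B.2) and Lemma 3(b), $Q(\cdot,v)$ therefore differs from a polynomial of degree at most $L$ without constant term by at most
$$C\sqrt d\int(|t|+|\theta|)^{L+1}(1+\theta^2)^{-cd}\,d\theta\le C_L(|t|+d^{-1/2})^{L+1}. \tag{A.5}$$

Put $t_d=d^{-1/2}\log d$. Let $\mathcal E$ be the event that $x$ is typical and all $S_i$ lie in $[v(t_d),v(-t_d)]$. Since $n$ is polynomial in $d$, Lemma 3(b) gives $\mathbb P(\mathcal E)\to1$.

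Let $\mathcal G$ be generated by $(|g_j|)$ and $(S_i)$. The weights $W$, the function $Q$ and the event $\mathcal E$ are $\mathcal G$-measurable. Given $\mathcal G$, the signs of the $g_j$ are independent and uniform. Given $x$ and the distances, the variance of $\hat\mu$ is at least $\|W\|^2/K$. On $\mathcal E$ its conditional bias is
$$\sum_j\beta_jx_j\Big\{\sum_iW_iQ(\lambda_j,S_i)-1\Big\}.$$
Put $\hat\nu=\sum_j\beta_j^2x_j^2\delta_{\lambda_j}$. Averaging over the signs gives, on $\mathcal E$,
$$\mathbb E\big[\{\hat\mu(x)-\mu(x)\}^2\mid\mathcal G\big]\ge B^2+\frac{\|W\|^2}K,\qquad B=\Big\|1-\sum_iW_iQ(\cdot,S_i)\Big\|_{L^2(\hat\nu)}.$$

Let $\hat R$ be the minimum of $\int P^2d\hat\nu$ over $\deg P\le L$, $P(0)=1$. By (A.5),
$$\hat R^{1/2}\le B+e_d\|W\|,\qquad e_d=C_L\sqrt n\,t_d^{L+1}\,\hat\nu([0,1])^{1/2}.$$
By the Cauchy–Schwarz inequality, the conditional risk on $\mathcal E$ is at least $\hat R/(1+Ke_d^2)$. This bound does not involve $W$. Since $\gamma<L+1$, we have $e_d\to0$ in probability.

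Each moment of $\hat\nu$ has variance at most $2\sum_j\beta_j^4\to0$. It thus converges in probability to the same moment of $\lambda\nu(d\lambda)$. If this limit measure has at least $L+1$ support points, its Gram matrix on polynomials of degree at most $L$ is positive definite. Then $\hat R\to R_L(\nu)$ in probability, and Fatou's lemma gives the lower bound. Otherwise the limit measure consists of at most $L$ atoms in $(0,1]$, and $R_L(\nu)=0$. ∎

### A.5 Proof of Theorem 5

(a) Let $T=x^TX/\sqrt d$, with distribution function $H$ and orthonormal polynomials $q_k$ with positive leading coefficients. Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$. It increases in $k$, and $N_k\sim d^k/k!$ for fixed $k$.

The map $\mu\mapsto\mathbb ED_n(s)$ has kernel $sH(T)^{s-1}$. By the Funk–Hecke formula, it multiplies harmonics of degree $k$ by $N_k^{-1/2}B_{ks}$, where
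$$B_{ks}=\mathbb E\{sH(T)^{s-1}q_k(T)\},\qquad |B_{ks}|\le s .$$
As $d\to\infty$, $T$ converges to $N(0,1)$ with all moments. So the matrix $(B_{ks})_{k\le L,\,s\le L+1}$ converges to an invertible triangular matrix times $(G_{ks})$. The limit is invertible by Lemma 4.

We can thus solve $\sum_sB_{ks}\alpha_s=N_k^{1/2}$, $k\le L$, with $\sum_s|\alpha_s|\le C_Ld^{L/2}$. The combined multiplier equals one for $k\le L$ and is at most $C_Ld^{-1/2}$ in modulus for $k>L$. The variance bound in (1) gives (a).

(b) The spherical Laplacian has eigenvalues $\ell_k=k(k+d-2)/d$. On the Sobolev ball, $\mathbb EY^2$ is bounded and $\|\Pi_{>L}\mu\|_2^2\le1/\ell_{L+1}\to1/(L+1)$. This gives the upper bound.

For the lower bound, take $\mu=\theta\sum_l\pm e_l$ with independent uniform signs. Here $(e_l)$ is an orthonormal basis of the harmonics of degree $L+1$, and $N_{L+1}\theta^2=1/\ell_{L+1}$. Changing one sign gives Kullback–Leibler divergence $2n\theta^2\to0$, hence total variation distance $o(1)$. Since $\{(y-\theta)^2+(y+\theta)^2\}/2\ge\theta^2$ for all $y$, each coefficient has Bayes risk at least $\theta^2(1-o(1))$. Summing over $l$ gives $1/(L+1)-o(1)$. ∎

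### A.6 Proof of Theorem 6

By homogeneity, assume $\|\alpha\|=1$. The estimator is a U-statistic of order $L+1$ whose kernel has a bounded fourth moment. Write its Hoeffding decomposition as $\mathbb E\hat\mu+n^{-1}\sum_i\xi_i+U_n$, where $U_n$ collects the terms of order at least two.

The variable $\xi_i$ is a function of $X_i$ plus $\epsilon_i\sum_s\alpha_ss\bar F(S_i)^{s-1}$. Hence
$$\operatorname{Var}\xi_1\ge K^{-1}\int_0^1\Big(\sum_s\alpha_ssu^{s-1}\Big)^2du\ge c_L .$$
Also $\mathbb E\xi_1^4$ is bounded. So the linear part satisfies Lyapunov's theorem, and its jackknife variance, a sample variance divided by $n$, is ratio consistent.

Next, $\mathbb EU_n^2=\sum_{k=2}^{L+1}\binom nk^{-1}\delta_k$ with bounded $\delta_k\ge0$, so $\mathbb EU_n^2=O(n^{-2})$. Since $U_n$ is the average of its leave-one-out versions, its jackknife variance has expectation $(n-1)(\mathbb EU_{n-1}^2-\mathbb EU_n^2)=O(n^{-2})$. As $\hat\sigma_J$ is a seminorm in the statistic, $U_n$ is negligible in both numerator and denominator. ∎

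## B Some key lemmas and their proofs

### B.1 Lemma 1 and its proof

Define the complex region $\mathcal T_\delta=\bigcup_{t_0\ge0}\{t:|t-t_0|<\delta(1+t_0)\}$.

**Lemma 1.** *Assume Condition 2 or 3. Then $\mathbb E\mu(X)^4\le C$. There are $\delta=\delta(K)\in(0,1/8]$ and a function $A\ge1$, with $\mathbb EA(X_0)^4\le C$ and with $A\le C$ under Condition 3, such that every typical query satisfies the following.*

*(R1) $\kappa$ is holomorphic on $\mathcal T_\delta$ with $|\kappa'(t)|\le C/(1+|t|)$, and $\kappa''(t)\ge c(1+t)^{-2}$ for $t\ge0$.*

*(R2) For real $|t|<\delta$ and $0<\eta\le1$,*
$$\int_{|\theta|\ge\eta}\big\{|\mathcal Z(t+\mathrm i\theta)|+A^{-1}|\mathcal N(t+\mathrm i\theta)|\big\}\,d\theta\le C\mathcal Z(t)e^{-cd\eta^2}.$$

*(R3) $|\psi(t)|\le A(1+|t|)$ on $\mathcal T_\delta$, and $|\psi(t)-\mu(x)|\le At^{-1/4}$ for $t\ge1$.*

*Proof.* For real $t$, the tilted law is the law of $X$ reweighted by $e^{-tS}/\mathcal Z(t)$. The moment bound on $\mu(X)$ follows from Minkowski's inequality under Condition 2, and is trivial under Condition 3.

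*Gaussian designs.* Diagonalize $\Sigma$. Put $x_j=\sqrt{\lambda_j}g_j$ and $r_j=r_j(t)=1/(1+t\lambda_j)$. Let $\psi_\omega$ be the function $\psi$ for $\mu(x)=e^{\mathrm i\omega^Tx}$. For $\operatorname{Re}t>-1$, Gaussian integration gives
$$\mathcal Z(t)=\prod_jr_j^{1/2}e^{-g_j^2(1-r_j)/2},\qquad \psi_\omega(t)=\exp\sum_j\Big\{\mathrm i\omega_jx_j(1-r_j)-\frac{\omega_j^2\lambda_jr_j}2\Big\}. \tag{B.1}$$
For $\mu(x)=\beta^Tx$ we get $\psi(t)=\sum_j\beta_jx_j(1-r_j)$. If $|t-t_0|<(1+t_0)/4$, then $|r_j(t)/r_j(t_0)-1|\le1/3$. We take $\delta=1/8$.

Differentiating (B.1) gives
$$d\kappa'=-\tfrac12\sum_j\lambda_jr_j(1+g_j^2r_j),\qquad d\kappa''=\sum_j\lambda_j^2r_j^2(\tfrac12+g_j^2r_j).$$
For $t\ge0$ we have $\lambda_j/(1+t)\le\lambda_jr_j\le1/(1+t)$. Together with $\|g\|^2\le2d$ and $\operatorname{tr}\Sigma^2\ge d/K^2$, this gives (R1).

For real $|t|\le1/2$, the tilted coordinates are independent normal variables with variances $\lambda_jr_j\ge\lambda_j/2$. For standard normal $U$ and real $y,y'$, we have $|\mathbb Ee^{\mathrm i(yU^2/2+y'U)}|\le(1+y^2)^{-1/4}$. So, for every $\omega$, including $\omega=0$,
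$$\frac{|\mathbb Ee^{\mathrm i\omega^TX-(t+\mathrm i\theta)S}|}{\mathcal Z(t)}\le\prod_j(1+\theta^2\lambda_j^2/4)^{-1/4}\le(1+\theta^2)^{-\operatorname{tr}\Sigma^2/16}\le(1+\theta^2)^{-cd}. \tag{B.2}$$

Split $\mu$ into $\mu^{\rm hi}(x)=\int_{\|\omega\|>1}e^{\mathrm i\omega^Tx}\Gamma(d\omega)$ and the remainder $\mu^{\rm lo}$, and split $\psi$ accordingly. Let $\|\cdot\|_4$ denote the $L^4$ norm over a standard normal $g$. On $\mathcal T_{1/4}$, we have $|\operatorname{Im}r_j|\le r_j(t_0)/3$ and $\operatorname{Re}r_j\ge2r_j(t_0)/3$, with $r_j(t_0)\le1$. Therefore
$$\|\psi_\omega(t)\|_4^4=\exp\sum_j\omega_j^2\lambda_j\{8(\operatorname{Im}r_j)^2-2\operatorname{Re}r_j\}\le1 .$$
Thus $\|\psi^{\rm hi}(t)\|_4\le K$ on $\mathcal T_{1/4}$.

On the half-plane $\operatorname{Re}t>-1/2$ we have $|r_j|\le2$. For $\|\omega\|\le1$, the exponent of $\psi_\omega$ is then Gaussian with mean and standard deviation $O(\|\omega\|)$. Hence $\|\psi_\omega(t)-1\|_4\le C\|\omega\|$. The linear term obeys the same bound with $\beta$ in place of $\omega$. So $\|\psi^{\rm lo}(t)\|_4\le C$ on this half-plane.

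Let $f$ be either part of $\psi$, and let $\mathcal D$ be its domain just described. If the disc of radius $1/8$ about $t$ lies in $\mathcal D$, the mean value inequality gives
$$|f(t)|^4\le C(1+|t|)^4\iint_{\mathcal D}|f(u)|^4(1+|u|)^{-4}\,du .$$
This area integral has bounded expectation. For a suitable $A$, we obtain the first part of (R3), and also $|\psi^{\rm lo}(t)|\le A(1+|t|)$ on $\operatorname{Re}t>-1/4$. With (B.2), the integrand in (R2) is at most $C\mathcal Z(t)(1+|\theta|)(1+\theta^2)^{-cd}$. This proves (R2).

For $t\ge1$, put $V_\omega(t)=\sum_j\omega_jx_jr_j(t)$. By (B.1),
$$|\psi_\omega(t)-e^{\mathrm i\omega^Tx}|\le|V_\omega(t)|+\|\omega\|t^{-1/2}.$$
The linear term has error $|V_\beta(t)|$. Since $V_\omega(\infty)=0$,
$$\sup_{t\ge1}t^{1/4}|V_\omega(t)|\le\int_1^\infty u^{1/4}|V_\omega'(u)|\,du .$$
The variable $V_\omega'(u)$ is centered normal with variance $\sum_j\omega_j^2\lambda_j^3r_j(u)^4\le\|\omega\|^2u^{-3}$. So the right side has $L^4$ norm at most $C\|\omega\|$. Integrating against $|\Gamma|$ and enlarging $A$ gives the second part of (R3).

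*Weakly dependent designs.* Under the tilted law at $t\ge0$, the conditional density of the coordinate $X^{(j)}$ given the others is proportional to $e^{-t(y-x_j)^2/2}$ times a function between $c$ and $C$. Consequently $U_j=\sqrt{1+t}\,(X^{(j)}-x_j)$ has conditional density at most $Ce^{-u^2/2}$. In particular $\mathbb E|U_j|\le C$, which gives the second part of (R3). The bounded density also implies that $U_j^2$ has conditional variance at least $c$.

Choose a set $I$ of at least $d/(K+1)$ pairwise nonadjacent vertices. These coordinates are independent given the others. Since $d\kappa''(t)$ is the tilted variance of $S$, the lower bound in (R1) follows.

For (R2), fix $J$ and a real $|t|\le1$, and condition on the coordinates outside $I\setminus J$. Each remaining variable $(X^{(j)}-x_j)^2/2$ has a density that is at least $c$ on $(0,1/8]$ and at most $Cv^{-1/2}$ on its support in $(0,1/2]$. Let $\chi_j$ be its characteristic function. The lower bound gives $|\chi_j(\theta)|\le e^{-c\min(\theta^2,1)}$. The upper bound and the Hausdorff–Young inequality give $\int|\chi_j|^3\le C$. Apply Hölder's inequality to three factors and the pointwise bound to the rest. Then
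$$\int_{|\theta|\ge\eta}\prod_{j\in I\setminus J}|\chi_j(\theta)|\,d\theta\le Ce^{-cd\eta^2}.$$
Multiplying by $\|\mu_J\|_\infty$ and summing over $J$ proves (R2) for $\mathcal N$. The case $J=\emptyset$ proves it for $\mathcal Z$.

For complex $t$ we use a standard polymer expansion (Kotecký and Preiss, 1986), which we give in full. Put $z_j(t)=\int f_j(y)e^{-t(y-x_j)^2/2}dy$. The density bound above also holds for the single-coordinate law proportional to $f_j(y)e^{-t_0(y-x_j)^2/2}$. Under this law, for small $\delta$ and $|t-t_0|<2\delta(1+t_0)$,
$$\mathbb E\big|e^{-(t-t_0)(y-x_j)^2/2}-1\big|\le C\delta\le1/3 .$$
Hence $|z_j(t)/z_j(t_0)-1|\le1/3$. The complex measure $\pi_j(dy)=f_j(y)e^{-t(y-x_j)^2/2}dy/z_j(t)$ has mass one and total variation at most two.

For a vertex set $V$, define $\Xi_V=\int\prod_{e\subset V}(1+u_e)\,d\bigotimes_{j\in V}\pi_j$, with $\Xi_\emptyset=1$. We prove by induction on $|V|$ that $\Xi_V\ne0$ and
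$$|\Xi_V/\Xi_{V\setminus v}-1|\le1/2\qquad(v\in V). \tag{B.3}$$
Expand the product over edge sets and separate the connected component containing $v$. This gives
$$\Xi_V=\Xi_{V\setminus v}+\sum_{F}\Big(\int\prod_{e\in F}u_e\,d\bigotimes_j\pi_j\Big)\,\Xi_{V\setminus V(F)},$$
where $F$ runs over nonempty connected edge sets whose vertex set $V(F)\subset V$ contains $v$.

There are at most $K^{2k}$ such sets with $k$ edges, since each is traced by a walk of length $2k$ from $v$. Each has at most $k+1$ vertices, so its integral is at most $2^{k+1}(20K^2)^{-k}$ in modulus. By induction, $|\Xi_{V\setminus V(F)}/\Xi_{V\setminus v}|\le2^k$. The left side of (B.3) is therefore at most $2\sum_{k\ge1}5^{-k}=1/2$.

Now $\mathcal Z(t)$ is a constant multiple of $\Xi_{\{1,\dots,d\}}\prod_jz_j(t)$. Write the first factor as a product of $d$ ratios of the form (B.3) and take logarithms. This shows that $\kappa$ is holomorphic with $|\kappa(t)-\kappa(t_0)|\le C$ on the disc. Cauchy's estimate completes (R1).

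Finally, expand the numerator of $\psi$ for $\mu_J$ in the same way, separating all components that meet $J$. If they have $k$ edges in total, then together with $J$ they cover at most $|J|+k$ vertices. Each covered vertex costs a factor two in the integral and a factor two in (B.3). Assigning each component to its smallest vertex in $J$, we bound the contribution of $\mu_J$ to $|\psi(t)|$ by
$$\|\mu_J\|_\infty\,4^{|J|}\Big(\sum_{k\ge0}5^{-k}\Big)^{|J|}=5^{|J|}\|\mu_J\|_\infty .$$
Thus (R3) holds with a constant $A$. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *Assume (R1) and (R3). For some constant $c_0>0$, the functions $\tau$ and $\Psi$ extend holomorphically to the union of the discs $\Omega(w_0)=\{|w-w_0|<c_0/(1+w_0)\}$, $w_0\ge0$. Moreover,*
$$|\Psi(w)|\le CAe^{Cw_0^2}\ \text{ on }\Omega(w_0),\qquad |\Psi(w_0)-\mu(x)|\le CAe^{-cw_0^2}.$$

*Proof.* By (R1) and Cauchy's estimate, $|\kappa''(t)|\le C(1+|t|)^{-2}$ on $\mathcal T_{\delta/2}$. Put
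$$I(t)=t\kappa'(t)-\kappa(t)=\int_0^tu\kappa''(u)\,du .$$
Then $I(t)\asymp t^2$ on $[0,1]$ and $I(t)\asymp\log(1+t)$ on $[1,\infty)$. So $w=\sqrt{2I}$ is an increasing bijection of $[0,\infty)$. With $w_0=w(t_0)$,
$$w'(t_0)=\frac{t_0\kappa''(t_0)}{w_0}\ge\frac c{(1+t_0)(1+w_0)},$$
where the value at $t_0=0$ is $\sqrt{\kappa''(0)}$.

On a fixed disc $|t|\le2t_*$, the function $w(t)=t\sqrt{2I(t)/t^2}$ is holomorphic and bounded. For $t_0\ge t_*$ we have $I(t_0)\ge c$, and $|I(t)-I(t_0)|\le C|t-t_0|/(1+t_0)$ when $|t-t_0|<\delta(1+t_0)/2$. Hence, for a small constant $c_1<\delta/2$ and every $t_0\ge0$, the function
$$f(u)=(1+w_0)\{w(t_0+c_1(1+t_0)u)-w_0\}$$
is holomorphic in the unit disc, with $f(0)=0$, $|f|\le C$ and $f'(0)\ge c$.

Such a function has a holomorphic inverse on a disc whose radius depends only on $c$ and $C$. This extends $\tau$ to $\Omega(w_0)$, with $|\tau(w)-t_0|<c_1(1+t_0)$. Two such extensions agree where they overlap, since they agree on a real interval. The two bounds now follow from (R3) and from $\log(1+t_0)\asymp w_0^2$ for $t_0\ge1$. When $t_0<1$, we have $w_0\le C$ and $|\psi(t_0)-\mu(x)|\le|\psi(t_0)|+|\psi(1)|+A\le5A$. ∎

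### B.3 Lemma 3 and its proof

**Lemma 3.** *Assume (R1)–(R3). Then $S$ has a continuous density $p$. Put $v(t)=-d\kappa'(t)$. There is a constant $\rho\in(0,\delta)$ with the following properties.*

*(a) There is a holomorphic function $M$ on $|w|\le2\rho$ with $|M|\le CA$ and $|M-\Psi|\le CAd^{-1/2}$, such that*
$$|m(z)-M(z/\sqrt d)|\le CAe^{-cd}\qquad\text{for }|z|\le\rho\sqrt d .$$

*(b) For real $|t|\le\rho$, we have $p(v(t))\ge cd^{-1/2}\mathcal Z(t)e^{tv(t)}$. For $0\le t\le\rho$, we have $\mathbb P\{S\notin[v(t),v(-t)]\}\le2e^{-cdt^2}$.*

*Proof. Step 1: conditioning on the distance.* By (R2), both $p$ and $q(v)=\mathbb E\{\mu(X)\mid S=v\}p(v)$ have continuous versions. For real $|t|<\delta$,
$$q(v)=\frac1{2\pi}\int\mathcal N(t+\mathrm i\theta)e^{(t+\mathrm i\theta)v}\,d\theta .$$
For a small constant $\eta$ and complex $|t|\le\eta$, define
$$J_\psi(t)=\sqrt{\frac d{2\pi}}\int_{-\eta}^\eta\psi(t+\mathrm i\theta)\,e^{d\{\kappa(t+\mathrm i\theta)-\kappa(t)-\mathrm i\theta\kappa'(t)\}}\,d\theta .$$
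Define $J_1$ in the same way with $\psi=1$. Both functions are holomorphic in $t$ and real for real $t$.

The expression in braces is $-\theta^2\kappa''(t)/2+O(|\theta|^3)$, and its real part is at most $-c\theta^2$. So the integrand differs from $\psi(t)e^{-d\theta^2\kappa''(t)/2}$ by at most $CA(|\theta|+d|\theta|^3)e^{-cd\theta^2}$. It follows that
$$J_\psi=\psi/\sqrt{\kappa''}+O(Ad^{-1/2}),\qquad J_1=1/\sqrt{\kappa''}+O(d^{-1/2}). \tag{B.4}$$
For real $t$ we have $\mathcal Z(t)e^{tv(t)}=e^{-dw(t)^2/2}$. Using (R2) for $|\theta|\ge\eta$, we obtain
$$q(v(t))=d^{-1/2}\varphi(\sqrt d\,w(t))\{J_\psi(t)+O(Ae^{-cd})\}. \tag{B.5}$$
The same holds for $p$, with $J_1$ in place of $J_\psi$ and $A=1$. This proves the density bound in (b), and also
$$\mathbb E\{\mu(X)\mid S=v(t)\}=J_\psi(t)/J_1(t)+O(Ae^{-cd}). \tag{B.6}$$
Put $H(w)=\bar F(v(\tau(w)))$ for small real $w$. Chernoff's bound gives
$$H(-w)\le e^{-dw^2/2},\qquad 1-H(w)\le e^{-dw^2/2}\qquad(w\ge0). \tag{B.7}$$
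Since $|w(t)|\ge c|t|$ near zero, the rest of (b) follows.

*Step 2: the distribution function.* By (B.5),
$$H'(w)=\sqrt d\,\varphi(\sqrt dw)\{B(w)+O(e^{-cd})\},\qquad B=(J_1\kappa'')(\tau)\,\tau' .$$
The function $B$ is holomorphic and bounded on a fixed disc $|w|\le2\rho_1$. Let $B_N$ be its Taylor polynomial of degree $N=\lfloor d\rho_1^2/2\rfloor$. Then $B-B_N=O(e^{-cd})$ on $|w|\le\rho_1$.

On polynomials of degree at most $N$, use the norm $\|f\|=\sum_k|f_k|\rho_1^k$. In this norm $\|B_N\|\le C$. The operator $Tf=\{f-f(0)\}/w$ has norm at most $1/\rho_1$. Hence $f\mapsto(Tf)'/d$ has norm at most $N/(d\rho_1^2)\le1/2$. So there is a real polynomial $f$ with $\|f\|\le C$ and $f-(Tf)'/d=B_N$.

Put $h=-Tf$. Then $|h|\le C_1$ on $|w|\le\rho_1$ for a constant $C_1$, and $B_N=f(0)+h'/d-wh$. Therefore
$$\sqrt d\,\varphi(\sqrt dw)B_N(w)=\big\{f(0)\Phi(\sqrt dw)+d^{-1/2}\varphi(\sqrt dw)h(w)\big\}' .$$
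Integrate from $-\rho_1$ to $w$ and use (B.7). The choice $w=\rho_1$ shows that $f(0)=1+O(e^{-cd})$. Thus, for a constant $c_2>0$ and real $|w|\le\rho_1$,
$$H(w)=\Phi(\sqrt dw)+d^{-1/2}\varphi(\sqrt dw)h(w)+O(e^{-c_2d}). \tag{B.8}$$

*Step 3: the normal score.* For all $y$,
$$\Phi(\sqrt dw+y/\sqrt d)-\Phi(\sqrt dw)=d^{-1/2}\varphi(\sqrt dw)\int_0^ye^{-wu-u^2/(2d)}\,du .$$
For a small constant $\rho_2$ and complex $|w|\le\rho_2$, the map
$$y\mapsto h(w)+\int_0^y\{1-e^{-wu-u^2/(2d)}\}\,du$$
sends the disc $|y|\le2C_1$ into itself with Lipschitz constant at most $1/2$. Its fixed point $y(w)$ is holomorphic in $w$ and real for real $w$. Put $\chi(w)=w+y(w)/d$. Then (B.8) reads
$$H(w)=\Phi(\sqrt d\,\chi(w))+O(e^{-c_2d}).$$

Decrease $\rho_2$ so that $\varphi\ge e^{-c_2d/2}$ within distance one of $\sqrt d\,\chi(w)$ for real $|w|\le\rho_2$. The score $z=\Phi^{-1}(H(w))$ then satisfies $z/\sqrt d=\chi(w)+O(e^{-cd})$. By continuity it takes every value with $|z|\le\rho_2\sqrt d/4$.

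On $|u|\le\rho_2/2$, the function $\chi$ has a holomorphic inverse with $\chi^{-1}(u)=u+O(1/d)$. Define
$$M=(J_\psi/J_1)\circ\tau\circ\chi^{-1}.$$
For any small enough $\rho\le\rho_2/4$, part (a) follows from (B.4), (B.6) and Cauchy's estimate for the derivatives. ∎

### B.4 Lemma 4 and its proof

**Lemma 4.** *The matrix $(G_{ks})_{0\le k\le L,\,1\le s\le L+1}$ is invertible. The entries of its inverse are at most $C^L$ in modulus, for an absolute constant $C$.*

*Proof.* Let $P(z)=\sum_{k\le L}p_kz^k$ be a nonzero real polynomial, and put $\Delta=\max_s|\sum_kp_kG_{ks}|$. It suffices to show that $\max_k|p_k|\le C^L\Delta$.

Let $Q(u)=\prod_r\{u-\Phi(r)\}$, the product running over the real roots of $P$ with multiplicity. Then $P(z)Q(\Phi(z))$ has constant sign. The absolute values of the coefficients of $Q$ sum to at most $2^L$. Hence
$$2^L\Delta\ge\Big|\int P\,Q(\Phi)\,\varphi\Big|\ge\varphi(1)\int_0^1|P\,Q(\Phi)|\ge\varphi(1)\exp\int_0^1\log|P\,Q(\Phi)| .$$
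For every complex $r$, we have $\int_0^1\log|z-r|\,dz\ge\log(1+|r|)-C$. For real $r$ and $z\in[0,1]$, we have $|\Phi(z)-\Phi(r)|\ge c\min(|z-r|,1)$, so the logarithm of this factor has integral at least $-C$.

Let $p_*$ be the leading coefficient of $P$. Taking the product over all complex roots, we conclude that
$$C^L\Delta\ge|p_*|\prod_r(1+|r|)\ge\max_k|p_k|. \qquad ∎$$
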